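# A short proof of the error bound for regional quantile regression with the KNN fused Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Lee and Hong estimate age- and quantile-dependent regression coefficients with a fused Lasso on a K-nearest neighbors (KNN) graph. Their main theorem bounds the mean squared error by a multiple of $s\log(pn)/n^2$. We give a short proof with explicit constants. One elementary comparison lemma replaces the score bound, symmetrization and the contraction principle. We also state the conditions that the original proof uses tacitly, show that the theorem is false if they are all omitted, and obtain exact cluster recovery after thresholding.

**Keywords:** KNN, fused Lasso, regional quantile regression, Rademacher comparison, restricted eigenvalue

## 1 Introduction

The effect of a risk factor on a health outcome can change with age, and it can differ between the center and the tails of the outcome distribution. Park et al. [1] describe both kinds of variation through the model
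$$Y=X^\top\beta(T,\tau)+\epsilon(\tau),\qquad P(\epsilon(\tau)\le0\mid X,T)=\tau,\qquad \tau\in\Delta .$$
They fit it by penalizing differences of coefficients along a KNN graph. Their Theorem 1, the main subject of this paper, bounds the estimation error. Their Theorem 2 builds on it to claim exact recovery of the clusters.

Existing proofs of such bounds rely on empirical process theory. Following Belloni and Chernozhukov [2], Park et al. first bound the score to place the error in a cone. They then control the loss over that cone by symmetrization and by exponential moment bounds based on contraction, a tool used for the Lasso by van de Geer [3]. Wang [4] uses nets of sparse vectors and a block decomposition, which require an upper sparse eigenvalue. Alquier et al. [5] treat general Lipschitz losses by peeling. Padilla and Chatterjee [6] come closest to our argument. They combine symmetrization, contraction and Markov's inequality for constrained estimators, and obtain a slow rate for the quantile Lasso.

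Our proof keeps the cone of Bickel et al. [7], the usual reduction to a sphere by convexity [2,3], and the curvature estimate of [2]. The simplification lies in the stochastic step. We subtract part of the penalty inside the supremum, in the spirit of offset complexities [8], and compare the centered loss directly with a linear Rademacher process. The comparison proceeds one observation at a time, like the contraction proof of Meir and Zhang [9]. It uses the half-difference of two maxima, a device from the minimax forecaster of online learning [10]. Khribch and Chérief-Abdellatif [11] recently removed symmetrization for processes with scalar random multipliers, whereas our summands are random functions.

The results are these. (1) The error bound follows from a single event, and the only probability inequalities quoted are those of Hoeffding and Markov. (2) The bound is nonasymptotic, holds for any design matrix, and covers all edge differences. (3) Thresholding recovers the clusters without an irrepresentable condition. (4) If the design constants of [1] are only assumed positive, as printed, both theorems of [1] are false. We therefore prove the rate under the conditions that its original proof uses.

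Section 2 states the results, Section 3 examines their hypotheses, and Section 4 concludes. The main proof is in Appendix C and can be read directly after Section 2.

## 2 The KNN fused Lasso and its error bound

We condition on $(t_i,\tau_i,x_i)$, $1\le i\le n$, with $n\ge2$. The responses are
$$y_i=\sum_{j=1}^p x_{ij}\beta^o_j(t_i,\tau_i)+\epsilon_i,$$
where the errors are independent and $P(\epsilon_i\le0)=\tau_i$. Let $H$ be the oriented incidence matrix of the KNN graph $G$ on the points $(t_i,\tau_i)$, and let $\rho_\tau(z)=z(\tau-1\{z<0\})$. The estimator of [1] minimizes
$$\frac1n\sum_{i=1}^n\rho_{\tau_i}\Big(y_i-\sum_{j=1}^px_{ij}\beta_{ji}\Big)+\lambda\sum_{j=1}^p\|H\beta_j\|_1 \tag{1}$$
over $\beta_1,\dots,\beta_p\in\mathbb R^n$.

### 2.1 Notations

We write $E_n$ for the average over $i$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_n^2=\|\cdot\|^2/n$.

Suppose $G$ has components $V_1,\dots,V_L$, and fix a spanning tree in each. As in [1], the parameter $\theta\in\mathbb R^{np}$ lists the $pL$ *levels* $|V_l|^{-1/2}\sum_{i\in V_l}\beta_{ji}$ and the differences of each $\beta_j$ across tree edges. This change of variables is linear and invertible. The differences across the remaining edges form a vector $D\theta$.

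Put $W\theta=(\theta,D\theta)$, and let $B$ index the levels. Then (1) becomes
$$E_n[\rho_{\tau_i}(y_i-\tilde x_i^\top\theta)]+\lambda\|(W\theta)_{B^c}\|_1,\qquad\text{where } y_i=\tilde x_i^\top\theta^o+\epsilon_i . \tag{2}$$
We call the resulting matrix $\tilde X$, with rows $\tilde x_i^\top$, the *graph design*. The results of this section hold for (2) with any matrix $\tilde X$.

Let $S$ and $\hat S$ index the nonzero entries of $W\theta^o$ and $W\hat\theta$ outside $B$. Put $s=|S|$ and $J=B\cup S$, so that $|J|=s+pL$. The restricted set of [1] is the cone
$$\mathcal C=\{\delta:\ \|(W\delta)_{J^c}\|_1\le3\|(W\delta)_J\|_1\}.$$
Finally, define
$$\|\delta\|_{2,n}^2=E_n[(\tilde x_i^\top\delta)^2],\qquad R^2=\max_kE_n[\tilde x_{ik}^2],\qquad \gamma=\sup_{0\ne\delta\in\mathcal C}\frac{\|W\delta\|}{\|\delta\|}.$$

### 2.2 Theoretical properties

The first two assumptions are those of [1], except that we need no upper bound on the densities.

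**Assumption 1.** Each $\epsilon_i$ has a continuously differentiable density $f_i$. For positive constants $\underline f,\bar f',c_1$, we have $f_i(0)\ge\underline f$, and $|f_i'(z)|\le\bar f'$ for $|z|\le c_1$.

**Assumption 2.** The following constants are positive:
$$\kappa=\inf_{0\ne\delta\in\mathcal C}\frac{\|\delta\|_{2,n}^2}{\|\delta\|^2},\qquad \nu=\inf_{0\ne\delta\in\mathcal C}\frac{\|\delta\|_{2,n}^3}{E_n[|\tilde x_i^\top\delta|^3]}.$$

The nonlinear impact constant of [1] is $q=3\underline f^{3/2}\nu/(8\bar f')$. We set $h=\min(c_1,\underline f/\bar f')$.

**Theorem 1.** *Let Assumptions 1–2 hold and let $\lambda\ge8R\sqrt{\log(pn)/n}$. Suppose that*
$$r:=\frac{5\gamma^2\lambda\sqrt{s+pL}}{\underline f\,\kappa}\qquad\text{satisfies}\qquad \frac{\sqrt\kappa\,r}{\gamma}\le h\nu. \tag{3}$$
*Then, with probability at least $1-1/(pn)$, every minimizer $\hat\theta$ of (2) obeys*
$$\|\hat\theta-\theta^o\|\le\|W(\hat\theta-\theta^o)\|<r .$$

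The statement in [1] suppresses these constants. Its proof handles them by means of the following conditions.

**Assumption 3.**

- (a) $\kappa\gtrsim1$.
- (b) $\gamma\lesssim1$ and $pL\lesssim s$.
- (c) $\lambda\ge8R\sqrt{\log(pn)/n}$.
- (d) $\sqrt{s\log(pn)/n}\le c_0q$ for a sufficiently small constant $c_0$.

Up to numerical constants, each part is used in Appendix C of [1]. Part (a) gives the constant in their Lemma 1. Part (b) gives their bound on the term $I_2$. Part (c) corresponds to their requirement that $\lambda/2$ dominate the score. Part (d) is needed to apply their Lemma 1, which covers only $\|\delta\|_{2,n}\le4q$; it is the growth condition (3.9) of [2].

**Corollary 1 (Theorem 1 of [1]).** *Under Assumptions 1–3, with $\lambda\asymp\sqrt{\log(pn)/n}$, we have with probability at least $1-1/(pn)$*
$$\|\hat\theta-\theta^o\|_n^2\lesssim s\log(pn)/n^2 .$$

Theorem 1 controls every edge difference, so the thresholding argument of [2] identifies the clusters.

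**Corollary 2.** *In the setting of Theorem 1, suppose that $|(W\theta^o)_m|\ge2r$ for all $m\in S$. Then, with probability at least $1-1/(pn)$,*
$$S=\{m\notin B:\ |(W\hat\theta)_m|\ge r\}\subseteq\hat S .$$

In the setting of Corollary 1, this signal condition has the order $\sqrt{s\log(pn)/n}$ required in [1].

## 3 Illustrations

### 3.1 The size of the design constants

One could read Assumption 2 as saying that $\kappa$ and $q$ stay bounded away from zero. The graph design does not permit this.

**Proposition 1.** *Consider the graph design, with each node meeting at most $d$ edges. If $\kappa>0$, then*
$$\kappa\le\max_ix_{i1}^2/n,\qquad \nu\le(1+d/3)^3/\sqrt n .$$
*For the KNN graph of distinct points in the Euclidean plane, one can take $d=7K$.*

Under that reading, if $K$ is fixed or the covariates are bounded, both theorems of [1] hold trivially, because their hypotheses fail for large $n$. For fixed $K$, Assumption 3 also fails eventually on this design. This is why we allow any $\tilde X$ in Section 2. In particular, the levels may be redefined as averages over components. Doing so leaves the estimator (1) unchanged and makes the hypotheses attainable.

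**Example 1.** Let $p=1$ and $x_{i1}=1$, with errors satisfying Assumption 1. Let the graph consist of two 4-edge-connected halves of size $n/2$, joined by one edge. Let $\beta^o$ take one value on the first half and another on the second. With the average as level,
$$s=pL=R=1,\qquad \gamma\le6,\qquad \kappa\ge48^{-2},\qquad \nu\ge1/11 .$$
Thus Corollary 1 applies for large $n$ with $\lambda=8\sqrt{\log n/n}$.

### 3.2 Statements that cannot be strengthened

The other reading of Assumption 2 asks only that $\kappa$ and $q$ be positive for each $n$. This is not enough.

**Example 2.** Take the graph design with $K=p=1$, $x_{i1}=1$ and $\tau_i=1/2\in\Delta=[0.4,0.6]$. Put $t_1=0$ and $t_2=0.1$, and place $t_3<\dots<t_n$ in $[0.9,1]$ with increasing gaps, where $n\ge4$. Let $y_i=\mu1\{t_i=0\}+\epsilon_i$ with $\mu>0$. The error density is smooth, even, at most $1/2$, equal to $1/2$ on $[-0.9,0.9]$, and zero outside $[-1.1,1.1]$.

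Assumption 1 holds, and so does Assumption 2 because $\tilde X$ is invertible. The nodes $\{1,2\}$ form a component, and $s\le2$. If $n\lambda>1$, every minimizer gives these two nodes the same value, since equalizing them saves more penalty than it adds loss. Hence, surely,
$$\|\hat\theta-\theta^o\|\ge\mu\qquad\text{and}\qquad\hat S\ne S .$$

For $\mu=1$ the remaining assumptions of [1] also hold (Appendix B), so both of its theorems fail under this reading. Since $r$ does not depend on $\mu$, the example also shows that the inequality in (3) cannot be dropped.

Thresholding cannot be dropped from Corollary 2 either, even under the irrepresentable condition of [1]. The next example adapts one of Zhao and Yu [12]. Related failures of the fused Lasso are studied by Qian and Jia [13].

**Example 3.** In (2), let $p=L=1$, $W=I$, $\tau_i=1/2$, $\epsilon_i\sim N(0,1)$ and $\lambda=8\sqrt{\log n/n}$. Split the sample into four equal groups with indicator vectors $z_0,\dots,z_3$. Give the level $\theta_0$ the column $z_0$. Give $\theta_1,\theta_2,\theta_3$ the columns $z_1$, $z_2$ and $z_1+z_2+z_3$, and let all other columns vanish. Take $\theta^o_1=\theta^o_2=1$ and all other entries zero. Then Assumptions 1–3 hold for large $n$, as do the signal and irrepresentable conditions of [1], but $P(\hat S=S)\to0$.

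## 4 Conclusion

A direct comparison with random signs proves the error bound of [1] from one event, which supplies both the cone condition and the rate. The same bound gives cluster recovery after thresholding. The restricted eigenvalue and nonlinear impact conditions are, however, poorly suited to typical KNN graphs. Useful rates for those graphs will need different hypotheses, and we do not provide them here.

## Appendix A: Additional notations

Split $S$ into its tree part $S_1$ and the remainder $S_2$. In the notation of [1], $D=I_p\otimes\ddot H$, $B=B_2$ and $\mathcal C=C(A,S_2^U)$.

The irrepresentable condition of [1], their Assumption 4, concerns the averaged Hessian
$$\bar M=E_n[\pi_i\tilde x_i\tilde x_i^\top],\qquad \pi_i=\int_0^1f_i\big(t\,\tilde x_i^\top(\hat\theta-\theta^o)\big)\,dt .$$
It requires the absolute column sums of $N=\bar M_{S_1^c,S_1}\bar M_{S_1,S_1}^{-1}$ to be at most one. It also bounds by one the norms of two auxiliary matrices. These are zero and the identity when $D_{S_2^c,S_1}$ is zero or empty, as in Examples 2 and 3, so only $N$ needs checking there.

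## Appendix B: Additional results

**Proof of Proposition 1.** Take a component $V$ and a node $i\in V$ maximizing $|x_{i1}|$. For $0\le c\le3/d$, let $\delta$ encode the coefficients $\beta_1=|V|^{-1/2}1_V+c1_{\{i\}}$ and $\beta_j=0$ for $j>1$. One level of $\delta$ is at least 1, and its absolute edge differences sum to at most 3. Hence $\delta\in\mathcal C$.

The vector $v=\tilde X\delta$ is nonzero, with $\|v\|\le(1+c)|x_{i1}|$ and $|v_i|\ge c|x_{i1}|$. Taking $c=0$ bounds $\kappa$. Taking $c=3/d$ gives
$$\nu\le n^{-1/2}(\|v\|/|v_i|)^3\le(1+d/3)^3/\sqrt n .$$

For the degree we use the cone argument of Stone [14]. Divide the plane around a node into six half-open sectors of angle $60^\circ$. Among any $K+1$ points of one sector, the farthest from the node is strictly closer to the other $K$ than to the node. So at most $6K$ points choose the node as a neighbor, and the node itself chooses $K$. ∎

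**Verification of Example 1.** The entries of $\tilde X$ lie in $[-1,1]$ and the level column consists of ones, so $R=1$. For $\delta\in\mathcal C$, put $v=\tilde X\delta$, $w=\|\delta\|_{2,n}$ and $a=\|(W\delta)_J\|_1$. Let $m_1,m_2$ be the means of $v$ on the two halves, and let $\omega$ be the sum of its ranges on them.

Four edge-disjoint paths join the extremes within each half, so $4\omega\le\|(W\delta)_{J^c}\|_1\le3a$. Also,
$$a\le|m_1+m_2|/2+|m_1-m_2|+\omega\le3w+\omega .$$
Thus $a\le12w$ and $\omega\le9w$. It follows that $\|\delta\|\le4a\le48w$ and $\max_i|v_i|\le\sqrt2w+\omega\le11w$, which bound $\kappa$ and $\nu$. The joining edge is a tree edge, so $\|W\delta\|\le4a\le4\sqrt2\|\delta\|$. ∎

**Verification of Example 2.** Let $\mu=1$. The signal and sparsity conditions of [1] are immediate. The common fitted value at nodes 1 and 2 lies between $y_1$ and $y_2$. Both fitting errors are therefore at most $2.1$ in absolute value, and $\pi_1,\pi_2\in[3/14,1/2]$.

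On these two nodes the level column is $(1,1)/\sqrt2$ and the edge column is $\pm(1,-1)/2$. So $N$ has at most one nonzero entry, whose absolute value is
$$\sqrt2\,|\pi_1-\pi_2|/(\pi_1+\pi_2)\le0.4\sqrt2<1 .\qquad∎$$

**Verification of Example 3.** Here $\gamma=1$, $R\le1$ and $s=2$. On the four groups, $\tilde X\delta$ takes the values $\delta_0$, $\delta_1+\delta_3$, $\delta_2+\delta_3$ and $\delta_3$. Each is at most $2\|\delta\|_{2,n}$ in absolute value, so $\nu\ge1/2$. On $\mathcal C$ we get $\|\delta\|\le4(|\delta_0|+|\delta_1|+|\delta_2|)\le40\|\delta\|_{2,n}$, so $\kappa\ge40^{-2}$. The only nonzero row of $N$ is $(1,1)$, so its column sums equal one.

By Theorem 1, $\hat\theta_1$ and $\hat\theta_2$ are positive with probability tending to one. If also $\hat\theta_3=0$, the derivative of (2) at $\hat\theta$ in the direction $(\delta_1,\delta_2,\delta_3)=(-1,-1,1)$ is
$$-\lambda-\frac1{2n}\sum_{i\in\text{group }3}\operatorname{sign}(\epsilon_i)=-\lambda+O_p(n^{-1/2}).$$
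This is negative with probability tending to one, which is incompatible with minimality. ∎

## Appendix C: Technical proofs

**Proof of Theorem 1.** Define
$$\ell_i(v)=\rho_{\tau_i}(\epsilon_i-v)-\rho_{\tau_i}(\epsilon_i)=\int_0^v(1\{\epsilon_i\le z\}-\tau_i)\,dz,$$
and put $g_i=E\ell_i$ and $\phi_i=g_i-\ell_i$. We have $g_i(0)=g_i'(0)=0$ and $g_i''=f_i$, so $g_i$ is convex and nonnegative. The functions
$$\phi_i(v)=\int_0^v\big(P(\epsilon_i\le z)-1\{\epsilon_i\le z\}\big)\,dz$$
are independent, centered and 1-Lipschitz.

*Step 1: the event.* Let $u=\lambda/4$ and
$$Z=\max_{\|W\delta\|\le r}\big\{E_n[\phi_i(\tilde x_i^\top\delta)]-u\|W\delta\|_1\big\}.$$
Taking $\delta=0$ shows that $Z\ge0$. Let $\xi=E_n[\sigma_i\tilde x_i]$, where the $\sigma_i$ are independent uniform signs. On the ball we have $\|\delta\|_1\le\|W\delta\|_1$ and $|\delta_k|\le r$. Lemma 1 below, applied to $nZ$, therefore gives
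$$EZ\le E\max_{\|W\delta\|\le r}\{\xi^\top\delta-u\|W\delta\|_1\}\le r\sum_{k=1}^{pn}E(|\xi_k|-u)_+ .$$
By Hoeffding's inequality and $nu^2\ge4R^2\log(pn)$,
$$E(|\xi_k|-u)_+\le\int_u^\infty2e^{-nz^2/(2R^2)}dz\le\frac{2R^2}{nu}\,e^{-nu^2/(2R^2)}\le\frac u{(pn)^2}.$$
Hence $EZ\le ur/(pn)$. By Markov's inequality, $Z\le ur$ with probability at least $1-1/(pn)$.

*Step 2: the bound.* Suppose that $Z\le ur$ and that some minimizer has $\|W(\hat\theta-\theta^o)\|\ge r$. Choose $\theta^o+\delta$ on the segment from $\theta^o$ to $\hat\theta$ with $\|W\delta\|=r$. By convexity, the objective at this point is no larger than at $\theta^o$. With $a=\|(W\delta)_J\|_1$ and $a'=\|(W\delta)_{J^c}\|_1$, the triangle inequality then gives
$$E_n[\ell_i(\tilde x_i^\top\delta)]\le\lambda(a-a').$$
Since $r\le a+a'$, the definition of $Z$ gives
$$E_n[\phi_i(\tilde x_i^\top\delta)]\le ur+u(a+a')\le\tfrac\lambda2(a+a').$$
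Adding the two inequalities yields
$$0\le E_n[g_i(\tilde x_i^\top\delta)]\le\tfrac\lambda2(3a-a'). \tag{4}$$

Thus $\delta\in\mathcal C$, and so $\|\delta\|_{2,n}\ge\sqrt\kappa\,r/\gamma$. By (3), Lemma 2 below applies with $w=\sqrt\kappa\,r/\gamma$. Combining it with (4) and $a\le\sqrt{s+pL}\,r$, we obtain
$$\frac{\underline f\kappa r^2}{3\gamma^2}\le\frac32\lambda\sqrt{s+pL}\;r=\frac{3\underline f\kappa r^2}{10\gamma^2}.$$
This is impossible, because $1/3>3/10$. ∎

The first lemma is the comparison used in Step 1.

**Lemma 1.** *Let $c,v_1,\dots,v_n$ be continuous real functions on a nonempty compact subset $T$ of a Euclidean space. Let $\phi_1,\dots,\phi_n$ be independent random 1-Lipschitz functions on $\mathbb R$ with $E\phi_i(z)=0$ for every $z$. Then, for independent uniform signs $\sigma_i$,*
$$E\max_T\Big\{c+\sum_i\phi_i(v_i)\Big\}\le E\max_T\Big\{c+\sum_i\sigma_iv_i\Big\}.$$

**Proof.** Let $n=1$ and drop the index. Define the numbers $m$ and $z$ by
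$$\max_T(c+v)=m+z,\qquad\max_T(c-v)=m-z .$$
Then $m=E\max_T(c+\sigma v)$, and $c+|v-z|\le m$ on $T$. Consequently, on $T$,
$$c+\phi(v)\le c+|v-z|+\phi(z)\le m+\phi(z).$$
The right side has expectation $m$, which proves the case $n=1$.

For general $n$, take the signs independent of the $\phi_i$, and replace $\phi_i(v_i)$ by $\sigma_iv_i$ for $i=1,\dots,n$ in turn. At each step, condition on the other summands and absorb them into $c$. ∎

The second lemma is the curvature estimate of [2, Lemma 4], adjusted to a derivative bound that holds only near zero.

**Lemma 2.** *Under Assumptions 1–2, if $\delta\in\mathcal C$ and $0<w\le\min(\|\delta\|_{2,n},h\nu)$, then $E_n[g_i(\tilde x_i^\top\delta)]\ge\underline fw^2/3$.*

**Proof.** Scaling $\delta$ toward zero keeps it in $\mathcal C$ and does not increase any $g_i(\tilde x_i^\top\delta)$. We may therefore assume $\|\delta\|_{2,n}=w$.

The inequality $f_i(z)\ge\underline f(1-|z|/h)$ holds for $|z|\le h$ by Assumption 1, and for $|z|>h$ because $f_i\ge0$. Integrating twice gives $g_i(v)\ge\underline f\{v^2/2-|v|^3/(6h)\}$. By the definition of $\nu$,
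$$E_n[g_i(\tilde x_i^\top\delta)]\ge\underline f\Big(\frac{w^2}2-\frac{w^3}{6h\nu}\Big)\ge\frac{\underline fw^2}3 .\qquad∎$$

**Proof of Corollaries 1 and 2.** Under Assumption 3(a)–(b), both $r$ and $\sqrt\kappa\,r/\gamma$ are $O(\sqrt{s\log(pn)/n})$. Since $\nu$ is a constant multiple of $q$, part (d) implies (3). Together with part (c), Theorem 1 then gives
$$\|\hat\theta-\theta^o\|_n^2<r^2/n\lesssim s\log(pn)/n^2 .$$

For Corollary 2, on the event of Theorem 1 every entry of $W(\hat\theta-\theta^o)$ is smaller than $r$ in absolute value. Hence $|(W\hat\theta)_m|>r$ for $m\in S$, and $|(W\hat\theta)_m|<r$ for $m\notin J$. ∎
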